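# Differentially Private Reference Measures from Any Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synthetic data algorithm of Boedihardjo et al. reweights points drawn from a reference measure. Its cost is governed by the Rényi condition number of the population relative to that measure. Bojkovic and Loh analyzed two private estimators of the reference measure, and we ask what privacy costs at this step in general. Suppose some non-private estimator reaches condition number $K$ from $n_0$ samples. We construct an approximately differentially private estimator which reaches condition number $O(K/\alpha)$, outside a set of probability $\alpha$, from $\widetilde O(n_0\log K/(\alpha^2\epsilon))$ samples. The bound does not depend on the domain, and the given estimator need not be robust or consistent. The exceptional set is necessary: without it, privacy can raise the condition number to $K^{\Omega(n_0)}$. The Rényi assumption matters as well, since under the corresponding Kullback–Leibler assumption, $\widetilde\Omega(n_0^{3/2})$ samples may be required.

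## I. Introduction

A private synthetic dataset cannot simply reuse the sensitive records, so a generator needs another source of plausible ones. Boedihardjo et al. [1] draw candidates from a reference measure $\mu$ and reweight them to fit noisy statistics of the data. The number of candidates they need is proportional to the Rényi condition number $\kappa(\nu\|\mu)$, where $\nu$ is the population distribution. For a reference measure chosen without looking at the data, this number can be enormous or infinite.

Bojkovic and Loh [2] therefore spend part of the privacy budget on estimating $\mu$. They use a perturbed histogram on a finite domain $\Omega$, and a privatized kernel estimator on $[0,1]^p$. Both results assume a density bounded away from zero. The first requires at least $|\Omega|^3$ samples, and the second requires a sample size exponential in $p$. They leave unbounded domains open.

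Their work makes $\kappa$ a loss function for private estimation, which raises a basic question: *if a small condition number can be learned without privacy, can it be learned with privacy, and at what cost?* We give an answer in three parts.

1. If a small fraction of the population may be ignored, privacy multiplies the sample size by only $1/\epsilon$ and logarithmic factors, for every estimator on every domain (Section III). Synthetic data generation needs no more than this (Section V).
2. If nothing may be ignored, the condition number can grow exponentially in $n_0$, however large a sample size is fixed in advance (Section IV).
3. The first statement fails when the non-private guarantee is weakened from Rényi divergence to Kullback–Leibler divergence (Section IV).

The closest earlier results concern total variation distance. Bun et al. [4] found a class that is learnable to a fixed accuracy, but not privately learnable to that accuracy. Afzali et al. [5] proved that a class learnable to *every* accuracy is privately learnable, by running the non-private learner at a higher accuracy than the target. This does not apply here, since a bounded condition number does not make $\nu$ learnable in total variation. Conversions from robustness to privacy [6], [7] have small overhead, but need a corruption-tolerant estimator of a finite-dimensional parameter. Aggregating list learners over disjoint subsamples [8], [9] multiplies the sample size by the logarithm of the list size. The natural lists in our setting have size $K^{n_0}$, which would make the cost quadratic in $n_0$. We know of no earlier reduction with nearly linear cost that assumes neither robustness nor a known reference measure.

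Several of our ingredients are borrowed. Lists of candidate densities are standard in learning with public data [10]. Posterior sampling is private for bounded log-likelihoods [11], and geometric means of models were used in [12] to limit memorization. Our stability test is the deletion version [14] of propose-test-release [13]. The final selection uses a theorem on committee elections [15], [16]. One lower bound combines the trapdoor idea of [4] with fingerprinting [17], [18]. The new ingredient is a Bayesian model, built from the estimator itself, in which a typical record has only logarithmic influence on the log-posterior.

**Notation:** Densities are taken with respect to a fixed probability measure $\lambda$ on $\Omega$ and its powers. Any nonzero $\sigma$-finite measure is equivalent to such a $\lambda$, so countable domains and $\mathbb R^p$ are included. We identify a distribution with its density. For a tuple $S=(s_i)$, we write $S_I$ and $S_{-I}$ for the entries inside and outside $I$, and $\nu(S_I)=\prod_{i\in I}\nu(s_i)$. A joint density evaluated at a subtuple denotes the marginal density. The letter $C$ denotes absolute constants, which we do not optimize.

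## II. Background

Write $Q\approx_{\epsilon,\beta}Q'$ if $Q(A)\le e^\epsilon Q'(A)+\beta$ and $Q'(A)\le e^\epsilon Q(A)+\beta$ for all events $A$. Two consecutive relations of this form give $\approx_{2\epsilon,(1+e^\epsilon)\beta}$.

**Definition II.1** (Privacy [3]). An algorithm is $(\epsilon,\beta)$-differentially private if its output laws satisfy $\approx_{\epsilon,\beta}$ on any two datasets that differ in one record.

**Definition II.2** (Accuracy [1]). Let $\mathcal F$ be a finite family of functions from $\Omega$ to $[-1,1]$. A dataset $Y$ is $\delta$-accurate for $X$ if the averages of each $f\in\mathcal F$ over $X$ and over $Y$ differ by at most $\delta$.

> **Algorithm 1:** Synthetic data from a reference measure [1]
>
> **Input:** $X\in\Omega^n$, family $\mathcal F$, reference measure $\mu$
> 1. Draw $m$ independent points from $\mu$.
> 2. Add independent $\mathrm{Lap}(\sigma)$ noise to the average of each $f\in\mathcal F$ over $X$, where $\sigma=\delta/\log(|\mathcal F|/\gamma)$.
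> 3. Find a distribution $h^*$ on the $m$ points that minimizes the largest deviation from these noisy averages.
>
> **Output:** $k$ independent draws from $h^*$

For fixed $\mu$, Algorithm 1 is $(\epsilon,0)$-differentially private when $n\ge \frac{2|\mathcal F|}{\epsilon\delta}\log\frac{|\mathcal F|}{\gamma}$ [1, Theorem 2.2]. The accuracy analysis in [1] takes $m$ proportional to $\kappa(\nu\|\mu)=\int \nu^2/\mu\,d\lambda$. We will also use the *trimmed condition number*
$$
\kappa_\alpha(\nu\|\mu)=\inf\Big\{\int_{\Omega\setminus E}\frac{\nu^2}{\mu}\,d\lambda:\ \nu(E)\le\alpha\Big\}.
$$

**Definition II.3** (Good sets). An *estimator* is a jointly measurable family of densities $\mu_w$, indexed by training sets $w\in\Omega^{n_0}$. A measurable set $G\subseteq\Omega^{n_0}$ is *$K$-good* for a density $\nu$ if $\nu^{n_0}(G)\ge\frac12$ and $\kappa(\nu\|\mu_w)\le K$ for all $w\in G$.

The existence of a good set is our only assumption. For example, let $\nu=N(\theta,I_p)$ and $\mu_w=N(\bar w,I_p)$, where $\bar w$ is the sample mean. Then $\kappa=e^{\|\bar w-\theta\|^2}$, so $n_0=2p$ and $K=3$ work for every $\theta$. No fixed reference measure has bounded condition number on this family. Table I summarizes the results.

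| Result | Assumption | Private sample size | Condition number |
|---|---|---|---|
| Histogram [2] | $\Omega$ finite, $\nu$ bounded below | at least $\lvert\Omega\rvert^3$ | $\kappa=O(1)$ |
| Kernel estimator [2] | $\nu$ Lipschitz and bounded below on $[0,1]^p$ | exponential in $p$ | $\kappa=O(1)$ |
| Theorem III.1 | a $K$-good set exists | $\widetilde O(n_0\log K/(\alpha^2\epsilon))$ | $\kappa_\alpha=O(K/\alpha)$ and $\kappa\le K^{\widetilde O(n_0)}$ |
| Theorem IV.1 | a $K$-good set exists | any size fixed in advance | $\kappa\ge K^{\Omega(n_0)}$ can be forced |
| Theorem IV.2 | a $K$-good set exists | $\widetilde\Omega(n_0\sqrt{\log K}/\epsilon)$ can be necessary | to obtain $\kappa_{0.01}=O(K)$ |

*Table I: Bounds for private reference measures.*

## III. Private reference measures from an arbitrary estimator

Fix an estimator, $K\ge3$, $\epsilon\in(0,1]$, and $\beta,\gamma\in(0,\frac14]$. Put
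$$
\ell=\log\frac{n_0\log K}{\beta\gamma}.
$$

**Theorem III.1.** *Let $\alpha\in(0,\frac14]$ and*
$$
n\ge \frac{C\,n_0\,\ell^4\log K}{\alpha^2\epsilon}.
$$
*There is an $(\epsilon,\beta)$-differentially private algorithm which maps $X\in\Omega^n$ to a density $\mu$ and has the following property. If $\nu$ has a $K$-good set and $X\sim\nu^n$, then with probability at least $1-\gamma$,*
$$
\kappa_\alpha(\nu\|\mu)\le \frac{82K}{\alpha}\qquad\text{and}\qquad \kappa(\nu\|\mu)\le K^{Cn_0\ell^2}.
$$

Privacy holds for all datasets, whether or not the estimator performs well on them. Appendix C derives the theorem from the next result, which privately produces *training sets* on which the estimator succeeds.

**Theorem III.2.** *Let $n\ge Cn_0\ell^2(\log K+\ell^2)/\epsilon$. There is an $(\epsilon,\beta)$-differentially private algorithm which maps $X\in\Omega^n$ to a list $w_1,\dots,w_M\in\Omega^{n_0}$, with*
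$$
\log M\le Cn_0\ell(\log K+\ell),
$$
*and has the following property. For every $\nu$ and every $K$-good set $G$ for $\nu$, if $X\sim\nu^n$, then the list meets $G$ with probability at least $1-\gamma$.*

We describe the algorithm here and analyze it in Appendix B. For a large absolute constant $C_1$, set
$$
\begin{gathered}
t=\lceil C_1\ell\rceil,\quad B=4t,\quad r=Bn_0,\quad \eta=e^{-t/2},\quad L=\log K+t,\\
q=3rL,\quad b=\lceil72t(L+6t^2)\rceil,\quad M=\lceil te^{5q}\rceil .
\end{gathered}
$$

**The likelihood.** Divide $S\in\Omega^r$ into $B$ consecutive blocks $S^{(1)},\dots,S^{(B)}\in\Omega^{n_0}$. A *refresh* picks a uniformly random pair $(i,j)$ with position $i$ outside block $j$, and redraws $s_i$ from $\mu_{S^{(j)}}$. It transforms a density $f$ into
$$
(Tf)(S)=\frac1{r(B-1)}\sum_{(i,j)}\mu_{S^{(j)}}(s_i)\,f(S_{-i}).
$$
For $w\in\Omega^{n_0}$, define a density on $\Omega^r$ by applying a geometric number of refreshes:
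$$
\Gamma_w=\sum_{a\ge0}2^{-a-1}\,T^a\Big(\tfrac12+\tfrac12\mu_w^{\otimes r}\Big).
$$

**The prior.** Let $H_w$ be the law of a uniformly chosen block of $S\sim\Gamma_w$. This defines a Markov kernel $H$ on training sets. Our prior is
$$
P=\sum_{a\ge0}2^{-a-1}\lambda^{n_0}H^a .
$$
Thus $P$ is obtained by repeatedly retraining the estimator on its own output. It uses no data.

**The posterior.** Consider the model in which $w\sim P$ and $S=(S_1,S_2)\in\Omega^{2r}$ consists of two independent draws from $\Gamma_w$. Put
$$
g_w(S)=\Gamma_w(S_1)\Gamma_w(S_2),\qquad g=\int g_w\,dP(w),\qquad \pi_{S,I}(w)=\frac{g_w(S_{-I})}{g(S_{-I})}.
$$
Then $\pi_{S,I}$ is the posterior density, relative to $P$, when the entries in $I$ are hidden. The denominator is always positive. On the null set where it is infinite, set $\pi_{S,I}=1$. Write $\pi_S=\pi_{S,\emptyset}$.

**The aggregation.** Arrange $2rb$ records in an array $X$ with $2r$ rows and $b$ columns. A uniform $J\in[b]^{2r}$ selects one record from each row, giving $X_J\in\Omega^{2r}$. For a set $R$ of cells, let $I_J=\{i:(i,J_i)\in R\}$ and define
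$$
u_R=\mathbb E_J\big[\pi_{X_J,I_J}^{1/q}\big],\qquad d\Pi_R\propto u_R^{\,q}\,dP .
$$
The probability measure $\Pi_R$ does not depend on the records in $R$. Call $R$ *stable* if $|R|\le t$ and $\Pi_{R'}\approx_{22,\eta}\Pi_{R''}$ for all supersets $R',R''$ of $R$ of size at most $t$. Every set of size $t$ is stable.

> **Algorithm 2:** A private list of training sets
>
> **Input:** $n$ records and an estimator
> 1. Fill the array $X$ by sampling $2rb$ records without replacement.
> 2. Find a smallest stable set $R$, breaking ties by a fixed order.
> 3. If $|R|+\mathrm{Lap}(1)>t/4$, stop and return a fixed default list.
> 4. Draw $w\sim\Pi_R$.
>
> **Output:** $M$ independent draws from $H_w$

**Remark 1.** The estimator may depend drastically on one rare record. However, the other blocks predict that record, so a refresh could have produced it under every value of $w$. This limits its typical effect on the log-posterior to $O(L)$, and averaging over $J$ divides the effect by $b$. The two halves of $S$ prevent the output from being uninformative, because $w$ must explain the second half about as well as the first half does.

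**Remark 2.** Pure privacy, as used in [2], is impossible in this generality. For point masses on $\mathbb N$, one record gives $\kappa=1$. Suppose an $(\epsilon,0)$-private algorithm achieved $\kappa_\alpha\le K'$ with probability $\frac12$ for every point mass. By group privacy, its output on any fixed dataset would satisfy $\mathbb E\mu(\{x\})\ge e^{-\epsilon n}/(2K')$ for all $x\in\mathbb N$, a contradiction.

## IV. Lower bounds

We first show that the exponential bound on the untrimmed condition number in Theorem III.1 is unavoidable.

**Theorem IV.1.** *Let $n_0,n\ge1$ and $Q\ge2$ be integers, and let $\epsilon>0$. There is a class of distributions on a finite domain such that:*

1. *Some estimator achieves $\kappa\le4Q$ from $n_0$ samples, with probability at least $\frac34$, for every member of the class.*
2. *Every $(\epsilon,\frac1{10n})$-differentially private estimator using $n$ samples has $\kappa\ge Q^{n_0+1}/10$, with probability at least $\frac34$, for some member of the class.*

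The list in Theorem III.2 must therefore have size $K^{\Omega(n_0)}$ in general, since the uniform mixture of the listed estimates has condition number at most $MK$.

The next result concerns the sample size for the trimmed guarantee.

**Theorem IV.2.** *Let $n_0\ge4$, $D\ge1$, $K'\ge3$, and $\epsilon\in(0,1]$. Put $\Lambda=C\log(n_0D\log(K')/\epsilon)$. There is a class of distributions on a finite domain such that:*

1. *Some estimator achieves both $\log\kappa\le D\Lambda$ and $\mathrm{KL}(\nu\|\mu_w)\le D\Lambda/n_0$ from $n_0$ samples, with probability at least $\frac34$, for every member of the class.*
2. *If an $(\epsilon,(30n)^{-2})$-differentially private estimator achieves $\kappa_{0.01}\le K'$ from $n$ samples, with probability at least $\frac34$, for every member of the class, then*
$$
n\ge\frac{n_0\sqrt D}{80\,\epsilon}.
$$

Both theorems are proved in Appendix D.

**Remark 3.** The target $K'$ enters $\Lambda$ only through $\log\log K'$, so it may be far larger than the non-private condition number. Taking $\log K=D\Lambda$ gives the lower bound $\widetilde\Omega(n_0\sqrt{\log K}/\epsilon)$. Hence the factor $n_0/\epsilon$ in Theorem III.1 is optimal up to logarithms, and some power of $\log K$ is necessary.

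Taking instead $\epsilon=1$ and $D$ of order $n_0/\log n_0$ gives a class on which $n_0$ samples yield $\mathrm{KL}\le1$, while a private reference measure requires $\widetilde\Omega(n_0^{3/2})$ samples. Theorem III.1 thus has no Kullback–Leibler analogue with nearly linear sample size.

## V. Applications

### A. Statistical tasks

**Synthetic data on general domains.** Trimming costs Algorithm 1 only an additive error. This extends the two-stage method of [2] to every setting in which a good reference measure can be estimated non-privately.

**Corollary V.1.** *Let $\delta\in(0,\frac14]$, suppose $\nu$ has a $K$-good set, and let $X\sim\nu^n$. Suppose*
$$
\begin{gathered}
n\ge\max\Big\{\frac{Cn_0\ell^4\log K}{\delta^2\epsilon},\ \frac{2|\mathcal F|}{\epsilon\delta}\log\frac{|\mathcal F|}\gamma\Big\},\\
\min\{n,k\}\ge\frac2{\delta^2}\log\frac{2|\mathcal F|}\gamma,\qquad m\ge\frac{CK}{\delta^4}\log\frac{2|\mathcal F|}\gamma .
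\end{gathered}
$$
*Run Algorithm 1 with the measure $\mu$ of Theorem III.1, taking $\alpha=\delta$. The result is $(2\epsilon,\beta)$-differentially private, and it is $9\delta$-accurate with probability at least $1-6\gamma$.*

**Learning in total variation.** The good set in Theorem III.2 is arbitrary, so it can also encode the success of a second procedure.

**Corollary V.2.** *Suppose that, for every $\nu$ in a class, one estimator achieves $\kappa\le K$ and another achieves total variation error at most $\alpha$. Suppose each uses $n_0$ samples and succeeds with probability at least $\frac34$. Then the class is $(\epsilon,\beta)$-privately learnable to total variation error $4\alpha$, with probability at least $1-\gamma$, from*
$$
Cn_0\ell^4\log K\,\Big(\frac1{\alpha^2}+\frac1{\alpha\epsilon}\Big)
$$
*samples.*

Unlike the reduction in [5], this needs the non-private learner at only one accuracy, within a constant factor of the target. Both corollaries are proved in Appendix E.

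### B. Computational considerations

Our results bound sample size, and we do not give an efficient implementation of Algorithm 2. Its list alone is exponentially long. The reference measure does not depend on $\mathcal F$, however, so it can be computed once and reused. The subsequent linear program has $m=O(K\delta^{-4}\log(2|\mathcal F|/\gamma))$ weights, whatever the domain.

## VI. Conclusion

Any estimator with a bounded Rényi condition number yields a private reference measure at nearly the same sample size, provided a small part of the population may be ignored. Three questions remain open. Our bounds leave a gap between $\sqrt{\log K}$ and $\log K$. We have not determined the best dependence on $\alpha$. Finally, we do not know whether nearly linear sample size is possible with polynomially many calls to the estimator.

## Appendix A. Auxiliary results

**Lemma A.1** (Subsampling [19]). *Running an $(\epsilon_0,\beta)$-differentially private algorithm on $N$ out of $n$ records, sampled uniformly without replacement, is $\big(\log(1+\frac Nn(e^{\epsilon_0}-1)),\frac Nn\beta\big)$-differentially private.*

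**Lemma A.2** (Exponential mechanism [20]). *Suppose each element of a finite set $\mathcal A$ has a score that changes by at most one when a record is changed. There is an $(\epsilon,0)$-differentially private algorithm which, with probability at least $1-\gamma$, selects an element whose score is within $\frac2\epsilon\log\frac{|\mathcal A|}\gamma$ of the minimum.*

**Theorem A.3** (Theorem 2 of [16], improving a constant from [15]). *Suppose finitely many voters each rank finitely many candidates. For every positive integer $s$, there is a committee of at most $s$ candidates such that no candidate is preferred to all its members by more than a fraction $10/s$ of the voters.*

**Theorem A.4** (Hypothesis selection [21]). *Suppose one of $M$ given distributions is within total variation distance $\alpha$ of $\nu$. There is an $(\epsilon,0)$-differentially private algorithm which selects one within distance $4\alpha$, with probability at least $1-\gamma$, from $C\log(M/\gamma)(\alpha^{-2}+(\alpha\epsilon)^{-1})$ samples.*

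## Appendix B. Proof of Theorem III.2

Let $N=2rb$. The quantities $r,B,q,N$ are bounded by fixed polynomials in $n_0$, $\log K$, and $t$. For large $C_1$, we therefore have
$$
8r^2B^2\le e^{t/2},\qquad 36q\le e^{t/4},\qquad N+1\le e^t. \tag{1}
$$
We may also assume that $t$ exceeds any given absolute constant. The definitions of $\Gamma_w$ and $P$ give
$$
\Gamma_w\ge\tfrac14\max\{1,\mu_w^{\otimes r}\},\qquad \Gamma_w\ge\tfrac12T\Gamma_w,\qquad P\ge\tfrac12\lambda^{n_0},\qquad PH\le2P. \tag{2}
$$

Fix $\nu$ and a $K$-good set $G$. By (2), $P(G)>0$. Write $P_G=P(\cdot\mid G)$, and let
$$
V=\{w:H_w(G)<e^{-5q}\}
$$
be the set of outputs to be avoided. Norms are taken in $L_q(P)$, and statements about $w$ hold $P$-almost everywhere.

### 1) Lower bound on conditional densities

**Lemma B.1.** *If $S\in\Omega^r$ and $I\subseteq[r]$ avoids block $j$, then*
$$
\Gamma_w(S)\ge(2rB)^{-|I|}\,\Gamma_w(S_{-I})\prod_{i\in I}\mu_{S^{(j)}}(s_i).
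$$

*Proof.* Keep only the term $(i,j)$ in the inequality $\Gamma_w\ge\frac12T\Gamma_w$. For any $I'\subseteq I\setminus\{i\}$, integration over the coordinates in $I'$ gives
$$
\Gamma_w(S_{-I'})\ge(2rB)^{-1}\mu_{S^{(j)}}(s_i)\,\Gamma_w(S_{-(I'\cup\{i\})}).
$$
Apply this to the elements of $I$ one at a time. ∎

### 2) Typical samples

For $S\in\Omega^{2r}$ and $I\subseteq[2r]$, put
$$
\psi_{S,I}(w)=\frac{g_w(S)}{g_w(S_{-I})\,\nu(S_I)}.
$$
A conditional density integrates to one. Hence, for $S\sim\nu^{2r}$,
$$
\mathbb E[\psi_{S,I}(w)\mid S_{-I}]\le1. \tag{3}
$$

**Lemma B.2.** *With probability at least $1-7\eta$, a sample $S\sim\nu^{2r}$ has the following three properties, in which case we call it typical:*

*(a) $e^{-2L|I|}\le\pi_S/\pi_{S,I}\le e^{L|I|}\psi_{S,I}$ whenever $|I|\le t$;*

*(b) $\int(P(G)\pi_S)^{1/q}\,dP_G\ge e^{-1}$;*

*(c) $\int_V\pi_S\,dP\le e^{-4q}$.*

*Proof.* By Hoeffding's inequality, each half of $S$ has more than $t$ blocks in $G$, except with total probability $2\eta$. Let $G^+\subseteq\Omega^r$ be the set of tuples with at least one block in $G$. Then $\Gamma_w(G^+)\le BH_w(G)$. We claim that each of the following fails with probability at most $\eta$:
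$$
\nu(s_i)\le\frac{4rBK}{\eta}\,\mu_{S^{(j)}}(s_i)\quad\text{for all blocks }S^{(j)}\in G\text{ and all } i\text{ outside block }j, \tag{4}
$$
$$
g(S)\le(4r/\eta)^{|I|}\,g(S_{-I})\,\nu(S_I)\quad\text{for all }I\subseteq[2r], \tag{5}
$$
$$
1_{G^+}(S_1)\,g(S_1)\le\frac{2B}\eta P(G)\,\nu(S_1), \tag{6}
$$
$$
\int\frac{\nu(S)}{g_w(S)}\,dP_G\le\frac{16K^{2r}}\eta, \tag{7}
$$
$$
1_{G^+}(S_2)\int_Vg_w(S)\,dP\le\frac{Be^{-5q}}\eta\,g(S_1)\,\nu(S_2). \tag{8}
$$

All five claims follow from Markov's inequality.

- For (4), there are at most $4rB$ pairs $(i,j)$. Given a block in $G$, the ratio $\nu(s_i)/\mu_{S^{(j)}}(s_i)$ has mean at most $K$.
- For (5), the ratio $g(S)/(g(S_{-I})\nu(S_I))$ has mean at most one, and $\sum_{I\ne\emptyset}(\eta/4r)^{|I|}\le e^{\eta/2}-1\le\eta$.
- For (6), the left side divided by $\nu(S_1)$ has mean at most $\int\Gamma_w(G^+)\,dP\le B\,(PH)(G)\le2BP(G)$.
- For (7), use $g_w\ge\mu_w^{\otimes2r}/16$ and the fact that $\kappa$ is multiplicative over products.
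- For (8), condition on $S_1$. The left side divided by $\nu(S_2)$ has mean at most $\int_V\Gamma_w(S_1)\Gamma_w(G^+)\,dP\le Be^{-5q}g(S_1)$.

Assume all these events hold. By (1),
$$
8r^2B^2K/\eta\le e^L,\qquad 32B^2K^{2r}/\eta^3\le e^{2rL}. \tag{9}
$$

If $|I|\le t$, each half has a block in $G$ that avoids $I$. Lemma B.1, (4), and (9) give
$$
g_w(S)\ge e^{-L|I|}g_w(S_{-I})\nu(S_I).
$$
Integrating over $w$ gives the same inequality for $g$. Together with (5), these two inequalities prove (a).

Next, apply (5) with $I$ equal to the second half, and then apply (6). This gives $g(S)\le e^{rL}(2B/\eta)P(G)\nu(S)$. By (7) and (9),
$$
\int\frac{dP_G}{P(G)\pi_S}\le e^{rL}\,\frac{32BK^{2r}}{\eta^2}\le e^q.
$$
Jensen's inequality for $x\mapsto x^{-1/q}$ proves (b).

Finally, (7) and Jensen's inequality give $g(S)\ge\eta P(G)\nu(S)/(16K^{2r})$. Inequalities (6) and (8) give
$$
\int_Vg_w(S)\,dP\le2B^2\eta^{-2}e^{-5q}P(G)\nu(S).
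$$
Dividing and using (9) proves (c). ∎

### 3) Lower bound on $\|u_R\|_q$

Let the array $X$ have independent entries with law $\nu$. For $|R|\le t$, define
$$
\Psi_R=\max\Big\{1,\ \frac{\mathbb E_J\big[\pi_{X_J,I_J}^{1/q}\,\psi_{X_J,I_J}\big]}{u_R}\Big\}.
$$
The quantities $\pi_{X_J,I_J}$, $u_R$, and $\Pi_R$ depend only on the records outside $R$. Conditioning on those records and using (3) gives $\mathbb E\int\Psi_R\,d\Pi_R\le2$.

Let $\mathcal E$ be the event that $X_J$ is atypical for at most a fraction $\sqrt\eta$ of all $J$, and that
$$
\int\Psi_R\,d\Pi_R\le e^{2t^2}\quad\text{for every }|R|\le t. \tag{10}
$$
There are at most $(N+1)^t\le e^{t^2}$ such sets $R$. Markov's inequality therefore gives $\mathbb P(\mathcal E^c)\le7\sqrt\eta+2e^{-t^2}$.

Any $u\ge0$ satisfies $\|u\|_q\ge P(G)^{1/q}\int u\,dP_G$. Also, $\mathbb E_J|I_J|\le t/b$. Keeping only the $J$ for which $X_J$ is typical and $I_J=\emptyset$, Lemma B.2(b) shows that on $\mathcal E$,
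$$
\|u_R\|_q\ge(1-\sqrt\eta-t/b)/e\ge\tfrac13\quad\text{for every }|R|\le t. \tag{11}
$$

### 4) Stability

**Lemma B.3.** *On $\mathcal E$, we have $\Pi_R\approx_{11,e^{-t}}\Pi_\emptyset$ for every $|R|\le t$. Consequently, the empty set is stable.*

*Proof.* Fix $R$ and abbreviate
$$
v_J=\pi_{X_J,I_J}^{1/q},\quad v_J'=\pi_{X_J}^{1/q},\quad \psi_J=\psi_{X_J,I_J},\quad u=u_R,\quad u'=u_\emptyset,\quad \Psi=\Psi_R .
$$
Let $\rho=36t/b$, so that $2\rho(L+6t^2)\le1$. We will bound $\Delta=q\log(u'/u)$ outside a small set. Put
$$
a=\mathbb E_J\big[|I_J|(v_J+v_J')\big],\qquad z=\mathbb E_J\big[1\{X_J\text{ atypical}\}(v_J+v_J')\big].
$$
Since $\|v_J\|_q=\|v_J'\|_q=1$, Minkowski's inequality and (1) give $\|a\|_q\le\rho/18$ and $\|z\|_q\le1/(18q)$.

Let $U=\max\{u,u'\}$ and
$$
E=\{a>\rho U/2\}\cup\{z>U/(2q)\}.
$$
Then $\int_EU^q\,dP\le2\cdot9^{-q}$. By (11), both $\Pi_R(E)$ and $\Pi_\emptyset(E)$ are at most $2\cdot3^{-q}$.

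Because $v_J=v_J'$ when $I_J=\emptyset$, we have $|u-u'|\le a$. Outside $E$, this is at most $U/2$, so $U\le2\min\{u,u'\}$. Hence, outside $E$,
$$
a\le\rho\min\{u,u'\},\qquad z\le\min\{u,u'\}/q. \tag{12}
$$

*Lower bound on $\Delta$ outside $E$.* For typical $X_J$, Lemma B.2(a) gives $v_J-v_J'\le2L|I_J|v_J/q$. Thus $u-u'\le2La/q+z$, and (12) yields $-\Delta\le2\rho L+1$.

*Upper bound on $\Delta$ outside $E$.* If $\log\Psi>q/2$, then $\Delta\le qa/u\le q\rho\le2\rho\log\Psi$.

Otherwise, consider a typical $X_J$ with $I_J\neq\emptyset$. Since $Lt\le q/2$, the number $x=(L|I_J|+\log\Psi)/q$ is at most one. Lemma B.2(a), together with $e^x\le1+2x$ and $y^{1/q}\le1+y/q$, gives
$$
v_J'\le v_J\,e^x\Big(\frac{\psi_J}{\Psi}\Big)^{1/q}\le v_J\Big(1+\frac{2|I_J|(L+\log\Psi)}q+\frac{e\,\psi_J}{q\Psi}\Big).
$$
Average over $J$ and use $\mathbb E_J[v_J\psi_J]\le u\Psi$ to obtain
$$
u'-u\le\frac{2(L+\log\Psi)\,a}q+\frac{eu}q+z.
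$$
Combining the cases with (12), we have
$$
|\Delta|\le4+2\rho(L+\log\Psi)\quad\text{outside }E. \tag{13}
$$

*Comparison of the two laws.* Let $F=E^c\cap\{\Psi\le e^{6t^2}\}$. By (13), $|\Delta|\le5$ on $F$, and $e^\Delta\le e^5\Psi^{1/2}$ on $E^c$. By (10),
$$
\Pi_R(F^c)\le2\cdot3^{-q}+e^{-4t^2}\le e^{-t}.
$$
We have $d\Pi_\emptyset=e^\Delta\,d\Pi_R/Z$, where $Z=\int e^\Delta\,d\Pi_R\ge e^{-5}/2$. Using (10) again,
$$
\Pi_\emptyset(F^c)\le2\cdot3^{-q}+2e^{10}\int_{\Psi>e^{6t^2}}\Psi^{1/2}\,d\Pi_R\le2\cdot3^{-q}+2e^{10-t^2}\le e^{-t}.
$$
It follows that $Z=\int_Fe^\Delta\,d\Pi_R/\Pi_\emptyset(F)\le2e^5$. The density ratio $e^\Delta/Z$ therefore lies in $[e^{-11},e^{11}]$ on $F$, which proves the first claim. The second follows from $(1+e^{11})e^{-t}\le\eta$. ∎

### 5) Privacy

This step makes no assumption about the data. Let the arrays $X$ and $X'$ differ in a cell $c$, and let $R$ and $R'$ be their smallest stable sets.

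If $|R|<t$, then $R\cup\{c\}$ is stable for $X$. It is also stable for $X'$, since none of the laws involved depends on cell $c$. Thus $|R'|\le|R|+1$, which is also true when $|R|=t$. By symmetry, the two sizes differ by at most one. The probability of each outcome of step 3 therefore changes by a factor of at most $e$.

Suppose both sizes are at most $t/3$. Then $R^*=R\cup R'\cup\{c\}$ has at most $t$ cells. Indicating the array by a superscript, we have
$$
\Pi_R^X\approx_{22,\eta}\Pi_{R^*}^X=\Pi_{R^*}^{X'}\approx_{22,\eta}\Pi_{R'}^{X'}.
$$
Otherwise, both sizes exceed $t/3-1$, and each array reaches step 4 with probability at most $e^{1-t/12}$.

In either case, the two output laws satisfy $\approx_{45,\,e^{23-t/12}}$. For large $C_1$, we have $e^{23-t/12}\le\beta$. By Lemma A.1, Algorithm 2 is $(\epsilon,\beta)$-differentially private once $n\ge e^{45}N/\epsilon$. This holds under the stated assumption, since $N=O(n_0\ell^2(\log K+\ell^2))$.

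### 6) Accuracy

If the records are independent draws from $\nu$, so are the entries of the array. On $\mathcal E$, Lemma B.3 gives $R=\emptyset$. The algorithm then draws $w\sim\Pi_\emptyset$, except with probability at most $e^{-t/4}$.

Lemma B.2(c) and Minkowski's inequality give $\|u_\emptyset1_V\|_q\le e^{-4}+\sqrt\eta$. By (11),
$$
\Pi_\emptyset(V)\le\big(3(e^{-4}+\sqrt\eta)\big)^q\le e^{-q}.
$$
If $w\notin V$, then all $M$ draws from $H_w$ miss $G$ with probability at most $e^{-t}$. The total failure probability is $O(e^{-t/4})$, which is at most $\gamma$ for large $C_1$. Finally, $\log M=O(q)=O(n_0\ell(\log K+\ell))$. ∎

## Appendix C. Proof of Theorem III.1

Apply Theorem III.2, with failure probability $\gamma/3$, to half of the data. Write $\mu_i=\mu_{w_i}$. On success, some index $i^*$ satisfies $\kappa(\nu\|\mu_{i^*})\le K$.

Let $n'$ be the size of the other half, and let $s=\lceil40/\alpha\rceil$. For $A\in[M]^s$ and $i\in[M]$, define
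$$
E_{A,i}=\Big\{x:\mu_i(x)>\max_{j\in A}\mu_j(x)\Big\}.
$$
The score of $A$ is the maximum, over $i$, of the number of records of the second half in $E_{A,i}$. Changing one record changes the score by at most one. Select $A$ using Lemma A.2, and output
$$
\mu=\frac1{2s}\sum_{j\in A}\mu_j+\frac1{2M}\sum_{i=1}^M\mu_i .
$$
The two stages use disjoint records, so the procedure is $(\epsilon,\beta)$-differentially private.

Regard each record $x$ of the second half as a voter who ranks the candidates by $\mu_i(x)$, breaking ties arbitrarily. By Theorem A.3, some $A$ has score at most $\alpha n'/4$. The assumption on $n$ ensures that
$$
n'\ge\frac{8}{\alpha\epsilon}\log\frac{3M^{s+1}}{\gamma}.
$$
Hence the selected $A$ has score at most $\alpha n'/2$, except with probability $\gamma/3$.

By a Chernoff bound, a set of probability greater than $\alpha$ contains at most $\alpha n'/2$ records with probability at most $e^{-\alpha n'/8}$. Take a union bound over the $M^{s+1}$ sets $E_{A,i}$. With total probability at least $1-\gamma$, we obtain $\nu(E_{A,i^*})\le\alpha$.

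Outside $E_{A,i^*}$, we have $\mu\ge\mu_{i^*}/(2s)$. Therefore
$$
\int_{\Omega\setminus E_{A,i^*}}\frac{\nu^2}\mu\,d\lambda\le2sK\le\frac{82K}\alpha. \tag{14}
$$
Moreover, $\mu\ge\mu_{i^*}/(2M)$ everywhere, so $\kappa(\nu\|\mu)\le2MK\le K^{Cn_0\ell^2}$. ∎

## Appendix D. Proofs of the lower bounds

Notation introduced in this appendix is local to each proof.

### A. Proof of Theorem IV.1

Let $N$ be large, and let $\Omega$ be the disjoint union of $[N]\times[Q]$ and $[Q]^N$. Let $\phi$ be uniform on $[N]\times[Q]$. For $\theta\in[Q]^N$, let $\phi_\theta$ be uniform on the pairs $(j,\theta_j)$. Define
$$
\nu_\theta=(1-\tau)\phi_\theta+\tau\,\delta_\theta,\qquad \tau^2=Q^{n_0+1-N},
$$
where $\delta_\theta$ is the point mass at $\theta$. All $o(1)$ terms refer to $N\to\infty$.

*1) The non-private estimator.* Put mass $\frac12$ on $\phi$, and spread mass $\frac12$ uniformly over the strings in $[Q]^N$ consistent with the observed pairs. With probability $1-o(1)$, the sample reveals $n_0$ distinct coordinates. In that case,
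$$
\kappa\le2Q+2\tau^2Q^{N-n_0}=4Q.
$$

*2) A private output is nearly independent of $\theta$.* Let $\theta$ be uniform and put $\beta=1/(10n)$. Replacing $\nu_\theta$ by $\phi_\theta$ changes the law of the data by at most $n\tau=o(1)$ in total variation. We now replace $\phi_\theta$ by $\phi$, one record at a time.

At a given step, condition on the other $n-1$ records. Let $P_x$ be the output law when the remaining record is $x$, and let $P_0$ be this law for some fixed record. Privacy allows us to write $P_x=f_xP_0+\omega_x$, where $0\le f_x\le e^\epsilon$ and $\omega_x$ is a nonnegative measure of mass at most $\beta$. The conditional total variation cost of this step is therefore at most
$$
\beta+\int\Big|\frac1N\sum_{j=1}^N\Big(f_{(j,\theta_j)}-\frac1Q\sum_{y=1}^Qf_{(j,y)}\Big)\Big|\,dP_0 .
$$
Given the other records, all but at most $n$ coordinates of $\theta$ are independent and uniform. A variance bound shows that the integral has expectation at most $e^\epsilon(n/N+N^{-1/2})$.

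Summing over the $n$ steps, the joint law of $\theta$ and the output $\mu$ is within $n\beta+o(1)$ of a law under which they are independent.

*3) Lower bound on $\kappa$.* Under independence, $\mathbb E\mu(\{\theta\})\le Q^{-N}$. Under the true law, it follows that $\mu(\{\theta\})\le10Q^{-N}$ with probability at least $1-\frac1{10}-n\beta-o(1)\ge\frac34$. The same bound then holds for some fixed $\theta$. On this event,
$$
\kappa(\nu_\theta\|\mu)\ge\frac{\tau^2}{\mu(\{\theta\})}\ge\frac{Q^{n_0+1}}{10}.\qquad∎
$$

### B. Proof of Theorem IV.2

Take $N'=\lceil10^4n_0D/\epsilon\rceil$ groups of $s=\lceil100\log(4\cdot10^4K')\rceil$ coordinates each. Put $N=sN'$ and $\tau=2/n_0$.

For $\theta\in[0,1]^N$, a record from $\nu_\theta$ is generated as follows. Draw independent bits $z_j\sim\mathrm{Ber}(\theta_j)$. With probability $\tau$, the record is *full* and reveals all the bits. Otherwise it is *partial*, and reveals a uniformly random group index together with that group's bits.

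Call $j$ *fractional* if $\theta_j\notin\{0,1\}$. The class consists of all $\nu_\theta$ with at most $100D$ fractional coordinates.

*1) The non-private estimator.* With probability at least $1-e^{-2}\ge\frac34$, the sample contains a full record $z$. Output $\nu_{\hat\theta}$, where $\hat\theta_j=1/N$ if $z_j=0$, and $\hat\theta_j=1-1/N$ otherwise. The likelihood ratio is at most $N$ in a fractional coordinate, and equals $(1-1/N)^{-1}$ in every other coordinate. Hence
$$
\kappa\le4N^{100D},\qquad \mathrm{KL}\le(\tau+1/N')\log(4N^{100D}).
$$
This proves the first assertion.

*2) Predicting coordinates from a reference measure.* Consider a private estimator as in the second assertion. We may assume $n\le N'/100$, since otherwise the claimed bound holds.

Draw the $\theta_j$ independently. With probability $D/N$, let $\theta_j$ have the arcsine density $1/(\pi\sqrt{x(1-x)})$. Otherwise, let it be uniform on $\{0,1\}$. Then $\nu_\theta$ is in the class with probability at least $0.99$. Put $y_j=1\{\theta_j>\frac12\}$, and let $y^{(i)}$ be the restriction of $y$ to group $i$.

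Suppose $\nu_\theta$ is in the class and the output satisfies $\kappa_{0.01}(\nu_\theta\|\mu)\le K'$. Each group $i$ with no fractional coordinate gives an atom $(i,y^{(i)})$ of $\nu_\theta$-mass at least $1/(2N')$. We discard the following groups:

- at most 1% which contain a fractional coordinate;
- at most 2% whose atom lies in the trimmed set;
- at most 1% more whose atom has $\mu$-mass below $1/(400K'N')$;
- at most 1% whose partial records have total $\mu$-mass above $100/N'$.

Each remaining group satisfies $\mu(y^{(i)}\mid i)\ge1/(4\cdot10^4K')$.

For $j$ in group $i$, let $a_j$ be the conditional probability under $\mu$ that $z_j=1$, given that the record is partial with group $i$ and that its earlier bits agree with $y$. Set $a_j=\frac12$ if this is undefined. Note that $a_j$ is a function of $\mu$ and $\theta_{-j}$. For each remaining group, the chain rule gives
$$
\sum_{j\text{ in group }i}|a_j-y_j|\le\log\frac1{\mu(y^{(i)}\mid i)}\le\frac s{100}.
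$$
Accounting for the discarded groups and both failure events, we obtain
$$
\frac1N\sum_j\mathbb E|a_j-y_j|\le0.06+0.25+0.01=0.32. \tag{15}
$$

*3) Lower bound on the correlation.* Let $A_j$ be the event that no partial record has the group of $j$. This event is independent of $\theta$ and has probability at least $0.99$. Define the polynomial $p_j(x)=\mathbb E[a_j1_{A_j}\mid\theta_j=x]$. By (15),
$$
\sum_j\big(p_j(1)-p_j(0)\big)\ge N\Big(0.99-\frac{0.64}{1-D/N}\Big)\ge\frac N3.
$$
On $A_j$, the parameter $\theta_j$ affects only the $j$th bits of the full records. Differentiating their likelihood gives
$$
x(1-x)\,p_j'(x)=\mathbb E\Big[a_j1_{A_j}\sum_{l\text{ full}}(z_{lj}-x)\,\Big|\,\theta_j=x\Big].
$$
For each record $l$, put
$$
W_l=1\{l\text{ full}\}\sum_{j\text{ fractional}}a_j1_{A_j}\frac{z_{lj}-\theta_j}{\sqrt{\theta_j(1-\theta_j)}}.
$$
Integration against the arcsine density yields
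$$
\sum_l\mathbb EW_l=\frac D{\pi N}\sum_j\big(p_j(1)-p_j(0)\big)\ge\frac D{10}. \tag{16}
$$

*4) Upper bound on the correlation.* Condition on record $l$ being full. Define $W_l'$ by the same formula, but compute $\mu$ after replacing record $l$ with a fresh full record from $\nu_\theta$.

Given $\theta$, the standardized bits of record $l$ are independent of one another and of the coefficients in $W_l'$. Thus $\mathbb EW_l'=0$ and $\mathbb E(W_l')^2\le D$. By Cauchy–Schwarz, $\mathbb EW_l^2$ is at most the second moment of the number of fractional coordinates, which is at most $2D^2$.

Let $\beta=(30n)^{-2}$. By privacy, the law of $W_l$ is at most $e^\epsilon$ times the law of $W_l'$, apart from a submeasure of mass at most $\beta$. The same holds with the roles reversed. Cauchy–Schwarz then gives
$$
\mathbb E(W_l)_+\le e^\epsilon\,\mathbb E(W_l')_++\sqrt{2\beta}\,D,\qquad \mathbb E(W_l)_-\ge e^{-\epsilon}\,\mathbb E(W_l')_--\sqrt{\beta D}.
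$$
Since $\mathbb E(W_l')_+=\mathbb E(W_l')_-\le\sqrt D/2$, the conditional mean of $W_l$ is at most $2\epsilon\sqrt D+3\sqrt\beta\,D$.

Record $l$ is full with probability $\tau\le\frac12$. Hence (16) implies
$$
\frac D{10}\le2n\tau\epsilon\sqrt D+\frac D{20},
$$
which rearranges to $n\ge n_0\sqrt D/(80\epsilon)$. ∎

## Appendix E. Proofs of the corollaries

*Proof of Corollary V.1.* Privacy follows from composition [3]. Assume that (14) holds with $\alpha=\delta$, and put $K'=82K/\delta$. By Markov's inequality, the set $\{\nu\le K'\mu/\delta\}$ has $\nu$-probability at least $1-2\delta$. Let $\nu'$ be $\nu$ conditioned on this set. Then $\nu'\le(2K'/\delta)\mu$, and the means of each $f\in\mathcal F$ under $\nu$ and $\nu'$ differ by at most $4\delta$.

For the analysis only, apply rejection sampling to the $m$ candidates. Each is accepted with probability $\delta/(2K')$, and the accepted points are independent draws from $\nu'$. By Chernoff's and Hoeffding's inequalities and the Laplace tail bound, each of the following fails with probability at most $\gamma$:

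- At least $2\delta^{-2}\log(2|\mathcal F|/\gamma)$ candidates are accepted.
- Given this, their averages are within $\delta$ of the means under $\nu'$.
- The averages over $X$ are within $\delta$ of the means under $\nu$.
- Every noise variable is at most $\delta$ in absolute value.
- The averages over the output are within $\delta$ of the means under $h^*$.

On these events, the uniform distribution on the accepted points has objective value at most $7\delta$ in step 3 of Algorithm 1. The means under $h^*$ are therefore within $8\delta$ of the averages over $X$, and the output is $9\delta$-accurate. Including the failure of Theorem III.1, the total failure probability is at most $6\gamma$. ∎

*Proof of Corollary V.2.* The training sets on which both estimators succeed form a $K$-good set. Apply Theorem III.2 to part of the data, and run the second estimator on every listed training set. With probability at least $1-\gamma/2$, one of the resulting $M$ distributions is within total variation distance $\alpha$ of $\nu$. Apply Theorem A.4, with failure probability $\gamma/2$, to the remaining data. ∎
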